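\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\Dirac}{\operatorname{Dirac}}

\title{Thompson Sampling for Nonparametric Online Learning\\ with Censored Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study Thompson Sampling (TS) when each action reveals only the minimum of a random demand and a level set by that action. We allow an arbitrary demand distribution and an arbitrary bounded reward that is nondecreasing in the observed value. This class contains the repeated newsvendor with non-convex ordering costs, posted pricing with censored valuations, and bidding in first-price auctions. We prove that TS with the exact posterior of one fixed Dirichlet process prior has frequentist regret $\tilde O(\sqrt T)$, with high probability uniformly over the class and almost surely as $T\to\infty$. The rate is optimal up to logarithmic factors. The algorithm uses no variance inflation, no forced exploration and no knowledge of the horizon. The proof shows that adaptive censoring cannot bias the posterior fast enough to stop exploration. We also obtain the same rate in expectation with a horizon-dependent prior, and show that neither monotonicity of the reward nor a bound on the prior mass can be dropped.
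\end{abstract}

\section{Introduction}
In the repeated newsvendor problem, a retailer who stocks $y$ units and faces demand $D$ records only the sales $\min\{D,y\}$. The same structure appears when a seller learns a buyer's valuation only if it is below the price, and when a bidder sees only the winning bid. In each case two goals compete:
\begin{enumerate}
\item Exploration: choose a high level, which reveals more of the distribution but may be costly.
\item Exploitation: choose the action that looks best now, which may hide a better action at a higher level.
\end{enumerate}
Chen, Qin, Xu, Zhu and Zhang \cite{chen} call this class {\bf online learning with censored feedback} and propose TS as a general method for it. They give an $\tilde O(\sqrt T)$ frequentist bound for the newsvendor with Weibull demand of known shape, and attribute it to a compensation effect: small past orders push later orders up. For other parametric families their guarantee is Bayesian. For other objectives they keep the Weibull model and assume that the optimal action depends continuously and monotonically on its one parameter.

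This leaves open whether TS works for the class as a whole. Two new difficulties arise. First, without a parametric model or convexity, data at low levels say nothing about whether a higher level is better. Second, the data are censored at levels that TS chose by looking at earlier data, which biases the posterior. In structured bandits such bias is usually overcome by modifying TS. We show that under censored feedback no modification is needed.

\subsection{Main Contributions}

\paragraph{\textbf{Frequentist Regret for Every Distribution}}
Theorem~\ref{thm:main} shows that TS with one fixed prior has regret at most $\sqrt T\,(\delta^{-1}\log T)^C$ with probability $1-\delta$, where $C$ is an absolute constant. The bound does not depend on the distribution, the reward function or the number of actions. It needs no density, smoothness or convexity. If the suboptimal actions have a positive gap, the same algorithm has polylogarithmic regret.

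\paragraph{\textbf{Bias under Adaptive Censoring}}
For any algorithm, we bound how pessimistic the posterior can become when the censoring levels are chosen adaptively (Lemma~\ref{lem:key}). The bound is the logarithm of a ratio of sample sizes times a coefficient. A coefficient above one would give a worse power of $T$ in our analysis. We prove that the coefficient is strictly below one.

\paragraph{\textbf{Automatic Compensation via TS}}
We prove a distribution-free form of the compensation effect (Lemma~\ref{lem:comp}). In every period there is a threshold, from a short fixed list, that TS exceeds with an optimistic draw. Up to logarithmic factors, this has probability at least $\min\{1,\epsilon^2(1+n)\}$, where $n$ counts the earlier actions above the threshold and $\epsilon$ is the target accuracy.

\subsection{Related Work}

\paragraph{\textbf{Learning with Censored Feedback}}
The rate $\tilde O(\sqrt T)$ is known for algorithms other than TS. Examples are gradient methods for the newsvendor \cite{huh}, elimination and confidence-bound methods for one-sided feedback and auctions \cite{cgm,zhao,hzw}, and deliberately biased empirical distributions for inventory control \cite{hfzz}. For TS, the closest results are \cite{chen} and the $\tilde O(\sqrt T)$ bound of Mukherjee et al.\ \cite{mukherjee}, which builds on \cite{bls}. The latter bound is Bayesian and uses convexity of the newsvendor cost. To our knowledge, no near-optimal frequentist bound was known for exact TS with nonparametric censored demand and non-convex rewards.

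\paragraph{\textbf{Thompson Sampling Regret Analysis}}
Frequentist guarantees for unmodified TS are known for finitely many arms \cite{ag,riou,ltw}, for finite model classes \cite{gmm}, and for linear bandits with smooth, strongly convex action sets \cite{ajp}. General structured analyses inflate or temper the posterior \cite{al,jaiswal}, or add an optimistic term to the likelihood \cite{zhang}. Without such changes TS can fail \cite{hb,zhang}.

We use several existing ideas. Controlling regret through the waiting time for an optimistic draw is due to Agrawal and Goyal \cite{ag}. A prior atom at the top of the support is used in the nonparametric TS of Riou and Honda \cite{riou}. Our planar embedding of the data adapts the reward-stack model of bandits \cite{ls}. Lemma~\ref{lem:vitale} is a Poisson counterpart of a Gaussian inequality of McMullen \cite{mcmullen} and Vitale \cite{vitale}.

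\section{Model Setup and the Thompson Sampling Algorithm}

\subsection{Online Learning with Censored Feedback}
Demands $D_1,D_2,\dots\ge0$ are i.i.d.\ with unknown law $P$. Each action $a\in\mathcal A$ has a known \emph{level} $y(a)\in[0,B]$ and a known reward function $r(a,d)$. In period $t$:
\begin{enumerate}
\item The decision maker chooses $a_t$, with level $y_t=y(a_t)$.
\item She earns $r(a_t,D_t)$ and observes $Y_t=\min\{D_t,y_t\}$, hence also $\delta_t=\1[D_t<y_t]$.
\end{enumerate}
Replacing $D_t$ by $\min\{D_t,B\}$, we take $P$ to be an arbitrary law on $[0,B]$.

\begin{assumption}\label{as:reward}
For each $a$, the reward $r(a,d)\in[0,1]$ is a nondecreasing function of $\min\{d,y(a)\}$. The set $\mathcal A$ is a compact metric space, $y$ is continuous, and $r(\cdot,d)$ is upper semicontinuous.
\end{assumption}

The second sentence only ensures that optimizers exist, and it holds for every finite $\mathcal A$. After rescaling the rewards, the assumption covers:
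\begin{itemize}
\item \emph{Newsvendor:} $r(y,d)=(h+p)\min\{y,d\}-hy-k(y)$, with overage cost $h$, penalty $p$ and any bounded lower semicontinuous ordering cost $k$. Fixed costs and quantity discounts are allowed.
\item \emph{Posted pricing with censored valuations:} $r(y,d)=y\1[d\ge y]$.
\item \emph{First-price bidding:} a bidder with value $v\le1$ bids $1-y\le v$, the highest other bid is $1-d$, and the winning bid is announced. Then $r(y,d)=(v-1+y)\1[d\ge y]$.
\end{itemize}

\begin{definition}
Let $\mu(a,P)=\int r(a,d)\,P(\mathrm dd)$, let $\mu_\star=\max_a\mu(a,P)$ be attained at $a_\star$, and set
\[
\Delta_t=\mu_\star-\mu(a_t,P),\qquad \Reg(T,P)=\sum_{t=1}^T\Delta_t .
\]
\end{definition}

A \emph{ray} is a nonempty set of the form $[d,B]$ or $(d,B]$. Each set $U_{a,s}=\{d:r(a,d)>s\}$ is empty or is a ray containing $[y(a),B]$, and
\begin{equation}\label{eq:rays}
\mu(a,P)=\int_0^1P(U_{a,s})\,ds .
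\end{equation}

\subsection{Preliminaries}

\noindent\textbf{Prior Distribution.} We use a Dirichlet process prior with base measure $\alpha$ on $[0,B]$. It serves only to define the algorithm.

\begin{assumption}\label{as:prior}
$m:=\alpha(\{B\})\ge1$ and $\alpha([0,B))\le1$.
\end{assumption}

One example is $\alpha=\operatorname{Uniform}[0,B]+\Dirac(B)$.

\vspace{2mm}
\noindent\textbf{Posterior Update.} The posterior under right censoring is classical \cite{svr,fp,hjort}. If $\alpha$ is discrete, the hazards at different points $d<B$ are independent with laws
\[
\operatorname{Beta}\bigl(\alpha(\{d\})+\#\{i<t:Y_i=d,\delta_i=1\},\ \alpha((d,B])+\#\{i<t:Y_i>d\}\bigr).
\]
For general $\alpha$ it can be written as follows. Lay out the mass of $\alpha+\sum_{i<t}\Dirac(Y_i)$ along the positive axis in decreasing order of location. At a common location, put prior mass first, then uncensored observations, then censored ones. Let $d(u)$ be the location at position $u$, and let $G$ be a standard gamma process. A posterior draw $\tilde P$ is given on rays $U$ by
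\[
\tilde P(U)=e^{-\tilde\Lambda(U^c)},\qquad
\tilde\Lambda(A)=\int\1[u>m,\ u\text{ not occupied by a censored observation},\ d(u)\in A]\;d\log G_u .
\]
The ratios $G_b/G_{b+a}\sim\operatorname{Beta}(b,a)$ are independent over disjoint intervals. So if uncensored observation $i$ occupies $(b_i,b_i+1]$, then
\begin{equation}\label{eq:post}
\tilde\Lambda=\sum_{i<t:\,\delta_i=1}\frac{Z_i}{b_i}\Dirac(D_i)+\zeta ,
\end{equation}
where the $Z_i$ are independent $\operatorname{Exp}(1)$ variables. The random measure $\zeta$ is independent of them, has independent increments, and satisfies
\begin{equation}\label{eq:zeta}
-\log\E e^{-\int\phi\,d\zeta}=\int\bigl[\Psi(u+\phi(d(u)))-\Psi(u)\bigr]du\qquad\text{if }\phi(d(u))>-u .
\end{equation}
The integral runs over the positions of the prior mass on $[0,B)$. Here $\Psi$ is the digamma function, for which $\log u-1/u\le\Psi(u)\le\log u$.

\subsection{Algorithm: Thompson Sampling with Censored Feedback}

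\begin{algorithm}[htb]
\caption{TS with a Dirichlet Process Prior}\label{alg:ts}
\KwIn{Base measure $\alpha$.}
\For{$t=1,2,\dots$}{
Draw $\tilde P_t$ from the posterior given $(Y_i,\delta_i)_{i<t}$\;
Play $a_t\in\arg\max_a\mu(a,\tilde P_t)$ and observe $(Y_t,\delta_t)$\;
}
\end{algorithm}

Ties in Algorithm~\ref{alg:ts} are broken by any measurable rule. If $\alpha$ has finite support, a draw needs only finitely many independent Beta variables.

\section{Frequentist Regret Analysis for Arbitrary Distributions}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Under Assumptions~\ref{as:reward} and~\ref{as:prior}, for every $P$, every $T\ge3$ and every $\delta\in(0,1/2]$, Algorithm~\ref{alg:ts} satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:count}
\#\{t\le T:\Delta_t>\epsilon\}\le\Bigl(\frac{\log T}{\delta}\Bigr)^{C}\Bigl(\frac1{\epsilon^2}+\frac m\epsilon\Bigr)\quad\text{for all }\epsilon\in(0,1],
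\end{equation}
and
\[
\Reg(T,P)\le\Bigl(\frac{\log T}{\delta}\Bigr)^{C}(\sqrt T+m).
\]
Almost surely, $\Reg(T,P)=O(\sqrt T\log^CT)$ as $T\to\infty$. If every suboptimal action has gap at least $\Delta>0$, then almost surely $\Reg(T,P)=O(\Delta^{-1}\log^CT)$.
\end{theorem}

The exponent $C$ produced by our proof is very large, so the theorem identifies the rate but is not a practical finite-sample estimate. The proof has three key steps: \textbf{1. Confidence Analysis}, \textbf{2. Bias under Adaptive Censoring}, and \textbf{3. Automatic Compensation}. The lemmas are proved in the Appendix.

\vspace{2mm}
\noindent\textbf{Conventions.} Set
\[
L=C_0\log(T/\delta),\qquad\ell=\log(L/\delta),\qquad\eta=L^{-4},\qquad K=L^{11}.
\]
The letter $C$ denotes absolute constants that may change from line to line. The absolute constant $C_0$ is chosen last and is large. It suffices to prove the theorem with failure probability $C\delta$, and we may assume $m\le T$.

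Mix $P$, with weight $\delta/T$, with $\frac12(\operatorname{Uniform}[0,B]+\Dirac(B))$. This changes the law of the first $T$ periods by at most $\delta$ in total variation, and each gap by at most $1/T$. We may therefore assume that $P$ has full support and $P(\{B\})\ge\delta/(2T)$.

\vspace{2mm}
\noindent\textbf{Hazard Scale.} Let $x^-(d)=-\log P([d,B])$ and $x^+(d)=-\log P((d,B])$. Full support gives $x^+(d)<x^-(d')$ for $d<d'$. Generate $D_t$ from an $\operatorname{Exp}(1)$ variable $E_t$ by requiring $x^-(D_t)\le E_t\le x^+(D_t)$. With $c_t=x^-(y_t)\le L$, we have $\delta_t=\1[E_t<c_t]$. Define
\[
R_t(x)=\#\{i<t:\min\{E_i,c_i\}>x\},\qquad\bar R_t=R_t+1,\qquad n_t(U)=\#\{i<t:y_i\in U\},
\]
\[
N_t=\sum_{i<t}\delta_i\Dirac(E_i),\qquad V_t(dx)=R_t(x)\,dx,\qquad M_t=N_t-V_t .
\]
We call the atoms of $N_t$ \emph{data points}, and drop the index $t$ when it is fixed. The history $\F_t$ before period $t$ includes the latent $E_i$. Order tied uncensored observations by decreasing $E_i$, which does not affect the law of the draw. Then
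\begin{equation}\label{eq:rank}
R(E_i)+m\le b_i\le R(E_i)+m+1,\qquad u\ge R(x^+(d(u)))+m\ \text{ in \eqref{eq:zeta}}.
\end{equation}

\subsection{\textbf{Key Step 1: Confidence Analysis}}

\begin{lemma}\label{lem:conc}
Let $\mathcal E_t\in\F_t$ be the event that $|M_t(I)|\le sV_t(I)+L/s$ for all intervals $I\subseteq[0,L]$ and all $s\in(0,1]$. Then $\PP(\bigcap_{t\le T}\mathcal E_t)\ge1-\delta$. On $\mathcal E_t$:
\begin{itemize}
\item[(a)] For $f\ge0$ with total variation $\operatorname{TV}(f)$ on $I$, we have $\int_If\,dM\le s\int_If\,dV+\frac Ls(\sup f+\operatorname{TV}(f))$.
\item[(b)] For monotone $k:I\to(0,1]$ with $\sup k\le3T\inf k$, we have $|\int_Ik\,dM|\le\int_Ik^2dV+L^2$.
\item[(c)] If $x<x'$ and $\bar R(x')\ge K$, then $\bar R(x)e^x\ge(1-\eta)\bar R(x')e^{x'}$.
\end{itemize}
Moreover, for each fixed ray $U$, with probability at least $1-e^{-L/2}$:
\begin{itemize}
\item[(d)] $\bar R_t(x)e^x\ge(1+n_t(U))/(8L)$ for all $t$ and all $x\ge0$ such that $x<x^-(y)$ for every $y\in U$.
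\end{itemize}
\end{lemma}

The next two lemmas say that the played action is seldom overestimated, and that an action whose level has often been reached is not underestimated.

\begin{lemma}\label{lem:over}
Let $\omega_t=\int_0^{c_t}e^{-x}\bar R_t(x)^{-1}dx$. Then $\E\sum_{t\le T}\omega_t\le L^2$. For $\tau\ge4L^2$, on $\mathcal E_t$ and with conditional probability at least $1-e^{-L}$,
\[
\mu(a_t,\tilde P_t)-\mu(a_t,P)\le10(m+\tau)\omega_t+6L^2/\tau .
\]
\end{lemma}

\begin{lemma}\label{lem:under}
Fix an action $a$. On $\mathcal E_t$, we have $\mu(a,\tilde P_t)\ge\mu(a,P)-3L^2/\tau$ with conditional probability at least $1-e^{-L}$ in each of the following cases:
\begin{itemize}
\item[(i)] $\tau=m/3$;
\item[(ii)] $\tau=\frac1{16}\sqrt{n/L}$, where $n\ge L$ and $\bar R_t(x)e^x\ge n/(8L)$ for all $x<x^-(y(a))$.
\end{itemize}
\end{lemma}

\subsection{\textbf{Key Step 2: Bias under Adaptive Censoring}}

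For $w\ge0$ and $q=w/(1+w)$, let
\[
\varphi(w)=w-\log(1+w),\qquad\chi(w)=\log(1+w)-q=\sum_{j\ge2}q^j/j .
\]
The functions $\varphi(w)/w^2$, $\chi(w)/w^2$ and $u\mapsto u\varphi(w/u)$ are nonincreasing, and $\varphi(w)\ge\frac14\min\{w,w^2\}$.

Fix a nonincreasing function $g$ with $0\le g(x)\le e^{-x}$. For $\lambda>0$ and an interval $I$, put
\[
\psi=\frac{\lambda g}{\bar R},\qquad X_I(\lambda)=\int_I\log(1+\psi)\,dN-\lambda\int_Ig\,dx,\qquad H_I(\lambda)=\int_I\bar R\,\varphi(\psi)\,dx .
\]
The statistic $X_I$ is a Chernoff exponent. When it is large, the data contain too many small demands and an optimistic draw is unlikely.

\begin{lemma}\label{lem:key}
There are absolute constants $c_0,\gamma,\theta\in(0,1)$ such that the following holds for any algorithm. Fix an interval $I\subseteq[0,L]$, numbers $0<\lambda\le e^L$, $1\le\rho_-\le\rho_+\le e^{3L}$ and $z>0$, and let $\sigma(x)$ be either $1$ or $e^{-x}$. With probability at least $1-e^{-\theta z}$,
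\[
X_I(\lambda)+\gamma H_I(\lambda)\le(1-c_0)J+z+C,\qquad J=\log^+\frac{\min\{\rho_+,\lambda^2\}}{\rho_-},
\]
at every $t\le T$ at which $\mathcal E_t$ holds and some nonincreasing $\rho:I\to[\rho_-,\rho_+]$ satisfies $(1-\eta)\sigma\rho\le\bar R_t\le\sigma\rho$ on $I$.
\end{lemma}

Here is an informal reason why the coefficient matters. Suppose the optimal level has been reached $n$ times and the target accuracy is $\epsilon\approx1/\lambda$. Then $J\approx\log(1/(n\epsilon^2))$, and doubling $n$ takes about $ne^{X}$ periods. If $X\approx\kappa J$, this is at most $\epsilon^{-2}$ exactly when $\kappa\le1$.

\subsection{\textbf{Key Step 3: Automatic Compensation}}

A lower bound on the probability of an optimistic draw is not enough. A draw that favors $a_\star$ also favors actions at lower levels, and TS may play one of those. The next lemma ties the probability to the level actually played.

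\begin{lemma}\label{lem:comp}
Fix $\epsilon\in[1/T,1]$. There is a deterministic family $\mathcal D$ of at most $L^C$ rays such that, with probability at least $1-C\delta$, for every $t\le T$ some $U\in\mathcal D$ satisfies
\begin{equation}\label{eq:comp}
\PP\bigl(y_t\in U,\ \mu(a_t,\tilde P_t)\ge\mu_\star-\epsilon\bigm|\F_t\bigr)\ge e^{-C\ell}\min\{1,\epsilon^2(1+n_t(U))\}.
\end{equation}
\end{lemma}

\subsection{\textbf{Putting All Together}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\epsilon\in[1/T,1]$. Call period $t$ \emph{optimistic} if $\mu(a_t,\tilde P_t)\ge\mu_\star-\epsilon$, and \emph{overestimated} if $\mu(a_t,\tilde P_t)>\mu(a_t,P)+\epsilon$. The bounds below hold outside an event of probability $C\delta$.

By Markov's inequality, $\sum_t\omega_t\le L^2/\delta$. By Lemma~\ref{lem:over} with $\tau=12L^2/\epsilon$, every overestimated period has $\omega_t\ge\epsilon/(20(m+\tau))$. So the number of overestimated periods is at most
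\[
n_*=\lceil L^6\delta^{-1}(\epsilon^{-2}+m/\epsilon)\rceil .
\]
Let $t_*$ be the $2n_*$-th optimistic period, or $T$ if there is none by time $T$. Define
\[
\xi_t=\1[t\text{ is optimistic}]+\epsilon^{-2}\sum_{U\in\mathcal D}\frac{\1[y_t\in U]}{1+n_t(U)} .
\]
On every path, $\sum_{t\le t_*}\xi_t\le2n_*+\epsilon^{-2}|\mathcal D|L$. Whenever \eqref{eq:comp} holds for some $U$, we have $\E[\xi_t\mid\F_t]\ge e^{-C\ell}$. Hence the expected number of such periods up to $t_*$ is at most $e^{C\ell}n_*$. Lemma~\ref{lem:comp} and Markov's inequality give $t_*\le e^{C\ell}n_*$.

Let $a^\flat$ have the least level among the actions with gap at most $2\epsilon$. A period that is optimistic and not overestimated has gap at most $2\epsilon$, so its level is at least $y(a^\flat)$. Thus $n_t([y(a^\flat),B])\ge n_*$ for $t_*<t\le T$. For these $t$, Lemmas~\ref{lem:conc}(d) and~\ref{lem:under}(ii) give
\[
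\mu(a_t,\tilde P_t)\ge\mu(a^\flat,\tilde P_t)\ge\mu_\star-3\epsilon .
\]
So $\Delta_t\le4\epsilon$ unless $t$ is overestimated. Therefore $\#\{t\le T:\Delta_t>4\epsilon\}\le t_*+n_*\le e^{C\ell}n_*$.

Inequality \eqref{eq:count} is trivial for $\epsilon\le T^{-1/2}$. For larger $\epsilon$ it follows from a union bound over dyadic values, with $\delta$ replaced by $\delta/(C\log T)$. The regret bounds follow from $\Reg(T,P)=\int_0^1\#\{t\le T:\Delta_t>\epsilon\}\,d\epsilon$. The algorithm does not depend on $T$ or $\delta$, so the Borel--Cantelli lemma with $T=2^k$ and $\delta=k^{-2}$ gives the almost sure statements.
\end{proof}

\section{Expected Regret and Lower Bounds}

Theorem~\ref{thm:main} depends polynomially on $1/\delta$, so it does not give the rate $\sqrt T$ in expectation. That rate follows more simply if the prior may depend on the horizon, as it does in \cite{chen}. A large atom at $B$ then acts like the optimistic bias in \cite{hfzz,zhang}.

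\begin{theorem}\label{thm:exp}
Under Assumptions~\ref{as:reward} and~\ref{as:prior}, $\E\Reg(T,P)\le C(m+T/m)\log^2T$ for every $P$ and $T\ge3$. With $m=\sqrt T$, this is $O(\sqrt T\log^2T)$.
\end{theorem}

\begin{proof}
Take $\delta=1/T$ and $\tau=\max\{\sqrt T,4L^2\}$. Since $\mu(a_t,\tilde P_t)\ge\mu(a_\star,\tilde P_t)$, Lemmas~\ref{lem:over} and~\ref{lem:under}(i) give $\Delta_t\le9L^2/m+10(m+\tau)\omega_t+6L^2/\tau$ for all $t\le T$, outside an event of probability $C/T$. Sum over $t$ and take expectations.
\end{proof}

\begin{proposition}
\begin{itemize}
\item[(i)] For every policy and every $T$, some instance satisfying Assumption~\ref{as:reward} has regret at least $\sqrt T/10$ with probability at least $1/4$.
\item[(ii)] If $m=1$ and $\alpha([0,B))=k>2$, then for every $T$ some such instance gives TS regret at least $\frac12T^{1-1/k}$ with probability at least $1/2$.
\item[(iii)] If rewards may be non-monotone functions of $\min\{d,y(a)\}$, then for every prior some instance gives TS regret $T/2$ almost surely.
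\end{itemize}
\end{proposition}

\begin{proof}
Each instance has a risky action of level $B$ and a safe action of level $0$. The safe action has a constant reward and reveals nothing.

(i) This is the usual two-point argument. Let the rewards be $\1[d=B]$ and $1/2$. Let $P_\pm$ be supported on $\{0,B\}$ with $P_\pm(\{B\})=\frac12\pm\frac1{5\sqrt T}$. By Pinsker's inequality, the two laws of the history are within $1/2$ in total variation. Under one of them, the wrong action is played at least $T/2$ times with probability at least $1/4$.

(ii) Let $P=\Dirac(B)$, with rewards $\1[d=B]$ and $1-\epsilon$, where $\epsilon=(2T)^{-1/k}$. Until the risky action is played, $\tilde P_t(\{B\})\sim\operatorname{Beta}(1,k)$, which exceeds $1-\epsilon$ with probability $1/(2T)$. So with probability at least $1/2$ it is never played.

(iii) Choose $d_0<B$ that is not an atom of the prior mean of $\tilde P$. Let $P=\Dirac(d_0)$, with rewards $\1[d=d_0]$ and $1/2$. Prior draws give $d_0$ no mass, so the risky action is never played.
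\end{proof}

\section{Conclusions}
Exact TS with one fixed prior attains the optimal regret rate, up to logarithmic factors, for every demand distribution and every bounded monotone reward under censored feedback. The compensation effect observed in \cite{chen} therefore needs neither a parametric model nor a convex cost. We have not determined whether a fixed prior also gives $\tilde O(\sqrt T)$ regret in expectation, how small the logarithmic exponent can be, or what happens when $1<\alpha([0,B))\le2$.

\appendix
\section{Appendix}

\subsection{Proof for Lemma \ref{lem:conc}}
For bounded $\phi$, the process $\exp(\int\phi\,dN_t-\int(e^\phi-1)dV_t)$ is a martingale, since it is the likelihood ratio of hazard rate $e^\phi$ against hazard rate $1$. Take $\phi=\pm s\1_I$. By Ville's inequality, $|M_t(I)|\le sV_t(I)+L/(4s)$ for all $t$, except with probability $2e^{-L/4}$.

Take a union bound over intervals with endpoints in $T^{-1}\mathbb Z$ and over dyadic $s\ge1/(2T)$. Rounding an interval inward or outward changes $V_t(I)$ by at most $2$. This gives the claim for $s\ge1/T$. For smaller $s$, use $|M_t(I)|\le TL$.

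(a) Write $\int f\,dM=\int_0^\infty M(\{f>u\})\,du$. The number of components of $\{f>u\}$ integrates to at most $\sup f+\operatorname{TV}(f)$.

(b) Use the same formula, with $s=\max\{u,\inf k\}$ on the interval $\{k>u\}$, where $s\le k$. The result is at most $\int k^2dV+L(1+\log3T)$.

(c) For all $x<x'$,
\[
R(x)\ge R(x')+N((x,x'])\ge R(x')-L/s+(1-s)\int_x^{x'}R .
\]
Gronwall's inequality gives $R(x)\ge(R(x')-L/s)e^{(1-s)(x'-x)}$. Take $s=\eta/(2L)$.

(d) For fixed $x$, Ville's inequality gives $\#\{i<t:y_i\in U,E_i>x\}\ge n_t(U)e^{-x}/2-L$ for all $t$, except with probability $e^{-L}$. Apply this at the multiples of $\log2$ and round $x$ up. For $x$ as in the statement we obtain $R_t(x)\ge n_t(U)e^{-x}/4-L$. Hence $\bar R_t(x)e^x\ge\max\{1,n_t(U)/(4L)\}$. \qed

\subsection{Proof for Lemma \ref{lem:over}}
Given $\F_t$ and $a_t$, the quantity $\omega_t$ is the mean of $\int_0^{\min\{E_t,c_t\}}\bar R_t^{-1}dx$. These integrals sum to at most $L(1+\log T)\le L^2$.

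Let $A(x)=\sum Z_i/b_i$, summed over data points $E_i<x$. For a ray $U$ with $P(U)=e^{-x}$, the inequality $E_i<x$ implies $D_i\notin U$. So $\tilde P(U)\le e^{-A(x)}$.

Put $k=\tau/(R+m+1+\tau)$. Apply Ville's inequality to the partial products of $(1+\tau/b_i)e^{-\tau Z_i/b_i}$. By \eqref{eq:rank}, with probability at least $1-e^{-L}$ we have $\tau A(x)\ge\int_{[0,x)}k\,dN-L$ for all $x$. Lemma~\ref{lem:conc}(b) then gives, for $x\le c_t$,
\[
x-A(x)\le\frac1\tau\int_0^x(\tau-kR+k^2R)+\frac{2L^2}\tau\le(m+1+2\tau)\int_0^x\frac1{\bar R}+\frac{2L^2}\tau\le ze^x+\frac{2L^2}\tau ,
\]
where $z=2(m+\tau)\omega_t$. We may assume $z<1$, as otherwise the claim is trivial.

If $ze^x\le1$, the right side is at most $3/2$, so $e^{-A(x)}-e^{-x}\le3z+6L^2/\tau$. If $ze^x>1$, then $e^{-A(x)}\le e^{-A(-\log z)}\le e^{3/2}z\le5z$. Now apply \eqref{eq:rays}. \qed

\subsection{Proof for Lemma \ref{lem:under}}
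Let $U\supseteq[y(a),B]$ be a ray with $P(U)=e^{-x}$. Put $\tau'=\tau e^{-x}$ and $I=[0,x]\cap[0,x^-(y(a)))$. Then
\[
\tau(P(U)-\tilde P(U))\le\tau'(\tilde\Lambda(U^c)-x),
\]
and $d\notin U$ implies $x^+(d)\in I$. In both cases of the lemma, $\tau'\le(R+m)/2$ on $I$. So $k=\tau'/(R+m-\tau')$ satisfies $k\le1$ and $kR\le2\tau'$.

By \eqref{eq:zeta} and \eqref{eq:rank}, $\log\E e^{\tau'\zeta(U^c)}\le\sup_{u\ge1}[\Psi(u)-\Psi(u/2)]\le3$. By \eqref{eq:post} and Lemma~\ref{lem:conc}(b),
\[
\log\E\bigl[e^{\tau(P(U)-\tilde P(U))}\mid\F_t\bigr]\le\int_Ik\,dN-\tau'x+3\le(3\tau'-m)^+\int_Ik\,dx+L^2+3 .
\]
The first term on the right is zero in case (i) and at most $48L\tau^2/n\le1$ in case (ii). By \eqref{eq:rays} and Jensen's inequality, $\E[e^{\tau(\mu(a,P)-\mu(a,\tilde P))}\mid\F_t]\le e^{2L^2}$. Markov's inequality finishes the proof. \qed

\subsection{Auxiliary Lemmas}
We first stack the observations in the plane. Let $\upsilon_i$ be independent uniform variables on $(0,1)$, and include $\upsilon_i$ in $\F_{i+1}$. If $\delta_i=1$, place a point at $(E_i,R_i(E_i)+\upsilon_i)$. For $t>i$, its height is at most $\bar R_t(E_i)$. After period $T$, add an independent unit-rate Poisson process on the part of $[0,L]\times(0,e^{2L}]$ above the graph of $R_{T+1}$. Call the resulting point set $\Pi$.

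\begin{lemma}\label{lem:stack}
$\Pi$ is a unit-rate Poisson process on this rectangle. Given $\F_t$, the points not yet placed form a unit-rate Poisson process on the part above the graph of $R_t$.
\end{lemma}

\begin{proof}
For bounded $\phi(x,u)$, define $\phi_i$ by $e^{\phi_i(x)}=\int_0^1e^{\phi(x,R_i(x)+u)}du$. The factor
\[
\exp\Bigl(\delta_i\phi(E_i,R_i(E_i)+\upsilon_i)-\int_0^{\min\{E_i,c_i\}}(e^{\phi_i}-1)\,dx\Bigr)
\]
has conditional mean one, because averaging over $\upsilon_i$ turns it into the likelihood ratio for hazard rate $e^{\phi_i}$. Its integral term is the integral of $e^\phi-1$ between the graphs of $R_i$ and $R_{i+1}$. Multiplying these factors over $i\ge t$, together with the corresponding factor for the added process, identifies the conditional Laplace functional.
\end{proof}

\begin{lemma}\label{lem:vitale}
For a countable, uniformly bounded family of functions $h\ge0$ and constants $p_h\ge0$,
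\[
\log\E\exp\sup_h\bigl[\Pi(\log(1+h))-p_h\bigr]\le\E\sup_h\bigl[\Pi(h)-p_h\bigr].
\]
\end{lemma}

\begin{proof}
Assign the points uniformly at random to $n$ classes, giving independent processes $\Pi_1,\dots,\Pi_n$. Let
\[
F_j=\sup_h\Bigl[\sum_{i\le j}\log(1+\Pi_i(h))+\sum_{i>j}\Pi_i(h)-p_h\Bigr],
\]
and let $F^\circ$ be this supremum with the $j$-th summand deleted. For $w,z\ge0$ we have $e^{-z}(1+w)\le1+(w-z)^+$. Indeed, if the left side is at least one, it differs from $1+w$ by at least $e^z-1\ge z$. Applying this with $z$ equal to the shortfall of $h$ in $F^\circ$ gives $e^{F_j-F^\circ}\le1+F_{j-1}-F^\circ$.

Let $\E_j$ denote expectation given $\Pi_1,\dots,\Pi_j$. Since $\E_jF^\circ=\E_{j-1}F^\circ$, Jensen's inequality gives
\[
\E_{j-1}e^{\E_jF_j}\le e^{\E_{j-1}F^\circ}\bigl(1+\E_{j-1}[F_{j-1}-F^\circ]\bigr)\le e^{\E_{j-1}F_{j-1}} .
\]
Hence $\E e^{F_n}\le e^{\E F_0}$. As $n\to\infty$, with probability tending to one no class has two points. Fatou's lemma concludes the proof.
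\end{proof}

\begin{lemma}\label{lem:id}
Let $W\ge0$ be infinitely divisible with finite mean.
\begin{itemize}
\item[(i)] $\PP(W\le\E W)\ge1/20$.
\item[(ii)] Let $d\QQ/d\PP\propto e^{-W}$ and $\kappa=\operatorname{KL}(\QQ\|\PP)$. Then $\PP(A)\ge\QQ(A)^{1+1/c}e^{-(1+c)\kappa}$ for every event $A$ and every $c>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\nu$ be the L\'evy measure of $W$, which we may assume is nonzero. Then
\[
f(s):=\log\E e^{-s(W-\E W)}=\int(e^{-sz}-1+sz)\,\nu(dz),
\]
so $f(2s)\le4f(s)$. Choose $s>0$ with $f(s)=1$. The Paley--Zygmund inequality gives the lower bound $(e-1)^2/e^4>1/20$.

(ii) Let $\Phi(s)=-\log\E e^{-sW}$. The function $-\Phi''$ is nonincreasing, so $\kappa=\int_0^1-s\Phi''(s)\,ds\ge-\Phi''(1)/2$. Therefore
\[
\log\E(d\QQ/d\PP)^{1+c}=(1+c)\Phi(1)-\Phi(1+c)\le c\kappa-c^2\Phi''(1)/2\le c(1+c)\kappa .
\]
Now apply H\"older's inequality.
\end{proof}

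\subsection{Proof for Lemma \ref{lem:key}}
Let $\bar\Pi$ be $\Pi$ minus Lebesgue measure on the rectangle. For nonincreasing $\rho:I\to[\rho_-,\rho_+]$, set
\[
f_\rho(x,u)=\1_I(x)\log\Bigl(1+\frac{\lambda g(x)}{\max\{u,\sigma(x)\rho(x)\}}\Bigr),\qquad p(\rho)=\int_I\sigma\rho\,\varphi\Bigl(\frac{\lambda g}{\sigma\rho}\Bigr)dx,
\]
\[
\Xi=\sup_\rho\bigl[\bar\Pi(f_\rho)-(1-2\gamma)p(\rho)\bigr].
\]
Since $\Pi$ is finite, suprema over $\rho$ can be restricted to a countable set of step functions. We bound an exponential moment of $\Xi$ and then compare $X_I$ with $\Xi$.

\paragraph{Step 1: Decomposition into layers.}
For $s>0$, put
\[
w_s=\frac{\lambda g}{s\sigma},\qquad q_s=\frac{w_s}{1+w_s},\qquad\pi_s(dx)=s\sigma\chi(w_s)\,dx .
\]
A \emph{suffix} is a possibly empty subinterval of $I$ that contains every point of $I$ to its right. For a suffix $I'$, let
\[
S_s(I')=\bar\Pi\bigl(q_s\1[x\in I',\,u\le s\sigma(x)]\bigr)-\pi_s(I'),\qquad S_s^*=\sup_{I'}S_s(I')\ge0 .
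\]
The sets $I_s=\{x\in I:\rho(x)\le s\}$ are suffixes that increase with $s$. We have $-s\partial_s\log(1+w_s)=q_s$ and $-\partial_s[s\varphi(w_s)]=\chi(w_s)$. Hence
\begin{equation}\label{eq:layers}
\bar\Pi(f_\rho)-p(\rho)=\int_{\rho_-}^\infty S_s(I_s)\,\frac{ds}s .
\end{equation}
As $I'$ grows, $S_s(I')$ has independent increments. Comparing power series gives
\begin{equation}\label{eq:slack}
\chi(w_s)-(e^{q_s}-1-q_s)\ge q_s\chi(w_s)/3 .
\end{equation}
So $e^{S_s}$ is a supermartingale, $\PP(S_s^*>u)\le e^{-u}$, and $\E S_s^*\le1$. This alone would give the coefficient one.

\paragraph{Step 2: Two layers cannot both be maximized.}
We claim that for an absolute $c_1\in(0,1)$ and all $s$ with $2s\le\lambda^2$,
\begin{equation}\label{eq:pair}
\E\sup_{I'\subseteq I''}\bigl[S_s(I')+S_{2s}(I'')\bigr]\le2-2c_1 .
\end{equation}
Write $q=q_s$ and $\mathcal G=\{x:q(x)\le1/120\}$. Let $I^0$ be a suffix with $\pi_s(I^0)=3$, or $I^0=I$ if $\pi_s(I)<3$. Since $q^2\le2\chi(w_s)$, we have $\int_{I^0}s\sigma q^2\le6$.

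\textbf{Case 1:} $I^0=I$ or $\pi_s(I^0\setminus\mathcal G)\ge1$. Since $e^{2q}-1-2q\le5q^2$, the process $S_s$ exceeds $u$ within $I^0$ with probability at most $e^{30-2u}$. If $I^0\ne I$, then \eqref{eq:slack} gives $\E e^{S_s(I^0)}\le e^{-1/360}$. Thus
\[
\PP(S_s^*>u)\le\min\{e^{-u},\ e^{30-2u}+e^{-u-1/360}\}.
\]
The integral of the right side is an absolute constant below one, which proves \eqref{eq:pair}.

\textbf{Case 2:} otherwise $\pi_s(I^0\cap\mathcal G)\ge2$. Choose a suffix $I^1\subset I^0$ with $\pi_s(I^1\cap\mathcal G)=1$. Let $F$ be the event
\[
S_s(I')\le S_s(I^0)-1\ \text{ for all }I'\subseteq I^1,\qquad S_{2s}(I'')\le-1\ \text{ for all }I''\supseteq I^1 .
\]
Every nested pair of suffixes has $I'\subseteq I^1$ or $I''\supseteq I^1$. So on $F$ the supremum in \eqref{eq:pair} is at most $S_s^*+S_{2s}^*-1$. It remains to bound $\PP(F)$ from below.

For $x\in I^0\cap\mathcal G$, change the intensity of $\Pi$ to $1+30q$ on $u\le s\sigma$, and to $1-60q$ on $s\sigma<u\le2s\sigma$. On $\mathcal G$ we have $\chi(w_s)\le q^2$, and everywhere $q/2\le q_{2s}\le q$. Under the new law:
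\begin{itemize}
\item For $I'\subseteq I^1$, the mean of $S_s(I^0)-S_s(I')$ is at least $30-3=27$.
\item For $I^1\subseteq I''\subseteq I^0$, the mean of $S_{2s}(I'')$ is at most $-15$.
\item The variances of $S_s(I^0)$ and $S_{2s}(I^0)$ are at most $7.5$ and $15$. By Kolmogorov's inequality, both processes stay within $12$ of their means on $I^0$, except with probability $22.5/144$.
\item Beyond $I^0$, the process $S_{2s}$ rises by more than $2$ with probability at most $e^{-2}$.
\end{itemize}
So $F$ has probability at least $1/2$ under the new law. The likelihood ratio has second moment at most $e^{6(30^2+60^2)}$. By Cauchy--Schwarz, $\PP(F)$ is at least a positive absolute constant. This proves \eqref{eq:pair}.

\paragraph{Step 3: The expected supremum.}
In \eqref{eq:layers}, layers $s\ge\rho_+$ have $I_s=I$ for every $\rho$, and so have nonpositive mean. Since $g\le e^{-x}\le\sigma$, we have $\int_Is\sigma w_s^2\le\lambda^2/s$. Doob's inequality then gives $\E S_s^*\le2\lambda/\sqrt s$, so layers $s\ge\lambda^2$ contribute at most $4$.

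The remaining layers have logarithmic length $J$. Apart from a length of at most $\log4$, they can be matched in pairs $(s,2s)$. By \eqref{eq:pair},
\[
\E\sup_\rho[\bar\Pi(f_\rho)-p(\rho)]\le(1-c_1)J+C .
\]
If $\pi_s$ is halved, then $e^{S_s/2}$ is a supermartingale, so in the same way $\E\sup_\rho[\bar\Pi(f_\rho)-p(\rho)/2]\le2J+C$. Take $\gamma=c_1/48$ and combine the two bounds with weights $1-6\gamma$ and $6\gamma$:
\begin{equation}\label{eq:mean}
\E\sup_\rho[\bar\Pi(f_\rho)-(1-3\gamma)p(\rho)]\le(1-\tfrac34c_1)J+C .
\end{equation}

\paragraph{Step 4: The exponential moment.}
Apply Lemma~\ref{lem:vitale} with $h=e^{\theta f_\rho}-1$. Then $\log\E e^{\theta\Xi}$ is at most $\theta$ times the left side of \eqref{eq:mean}, plus
\begin{equation}\label{eq:rem}
\E\sup_\rho\bigl[\Pi(e^{\theta f_\rho}-1-\theta f_\rho)-\theta\gamma p(\rho)\bigr].
\end{equation}
Let $s$ now range over $\rho_-,2\rho_-,4\rho_-,\dots$. For $\theta\le1/8$, keeping only the first $s\ge\max\{\rho,u/\sigma\}$ shows that
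\[
e^{\theta f_\rho}-1-\theta f_\rho\le C\theta^2\sum_s\min\{w_s^2,w_s^{1/4}\}\1[x\in I_s,\,u\le s\sigma].
\]
Summing geometric series gives
\[
\sum_{s\ge\rho}s\sigma\min\{w_s^2,w_s^{3/4}\}\le C\lambda g\min\{1,w_\rho\}\le C\sigma\rho\,\varphi(w_\rho).
\]
Hence, for a small absolute $\theta$, the bracket in \eqref{eq:rem} is at most $C\theta^2\sum_sS'_s(I_s)$, where
\[
S_s'(I')=\Pi\bigl(\min\{w_s^2,w_s^{1/4}\}\1[x\in I',\,u\le s\sigma]\bigr)-4\int_{I'}s\sigma\min\{w_s^2,w_s^{3/4}\}\,dx .
\]

To bound $\E\sup S_s'$, split $I$ into the sets $\{w_s\le1\}$ and $\{2^{i-1}<w_s\le2^i\}$ for $i\ge1$. On the first set, the exponential of the process is a supermartingale, so the mean supremum is at most $1$. On the $i$-th set, after a time change, the process is dominated by $b\mathcal N_z-b'z$, where $\mathcal N$ is a unit Poisson process, $b=2^{i/4}$ and $b'=2\cdot2^{3i/4}$. The Pollaczek--Khinchine formula \cite{asmussen} gives
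\[
\E\sup_z(b\mathcal N_z-b'z)=\frac{b^2}{2(b'-b)}\le2^{-i/4}.
\]
Thus $\E\sup S_s'\le C$. As in Step 3, layers $s\ge\rho_+$ have nonpositive mean, and each layer $s\ge\lambda^2$ contributes at most $\lambda^2/s$. So \eqref{eq:rem} is at most $C\theta^2(J+1)$. With $c_0=c_1/2$ and $\theta$ small enough,
\begin{equation}\label{eq:mgf}
\log\E e^{\theta\Xi}\le\theta[(1-c_0)J+C].
\end{equation}

\paragraph{Step 5: Return to the data.}
By \eqref{eq:mgf} and Doob's inequality, with probability at least $1-e^{-\theta z}$ we have $\E[\Xi\mid\F_t]\le(1-c_0)J+C+z$ for all $t$.

Fix $t$ and $\rho$ as in the lemma, and let $\bar\psi=\lambda g/(\sigma\rho)$. The placed points and the region under $R_t$ lie below $\sigma\rho$, where $f_\rho=\log(1+\bar\psi)$. By Lemma~\ref{lem:stack}, the rest of $\bar\Pi$ has conditional mean zero. Therefore
\[
\int_I\log(1+\bar\psi)\,dM-(1-2\gamma)p(\rho)\le\E[\Xi\mid\F_t].
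\]
Also $X_I\le\int_I\log(1+\psi)\,dM-H_I$ and $p(\rho)\le H_I$. With $f=\log\frac{1+\psi}{1+\bar\psi}$, we obtain
\[
X_I+2\gamma H_I\le\E[\Xi\mid\F_t]+\int_If\,dM,\qquad0\le f\le2\eta\min\{\psi,1\}.
\]

It remains to show $\int_If\,dM\le\gamma H_I+C$. The set where $\lambda g\le1/T$ contributes at most $1$. Split the rest of $I$ into at most $CL$ intervals on which each of the monotone functions $g,\bar R,\sigma,\rho$ varies by a factor of at most $2$. On such an interval $I'$, let $\beta=\sup\min\{\psi,1\}$. Then $\sup f+\operatorname{TV}(f)\le C\beta$ and $\beta^2V(I')\le CH_{I'}$.

If $\beta\le\sqrt\eta$, apply Lemma~\ref{lem:conc}(a) with $s=\beta/\sqrt\eta$. Otherwise use $\int_{I'}f\,dN\le2\eta\beta(2V(I')+L)$. In both cases, $\int_{I'}f\,dM\le C\sqrt\eta\,(H_{I'}+L)$. Since $\sqrt\eta=L^{-2}$, summing over the intervals finishes the proof. \qed

\subsection{Proof for Lemma \ref{lem:comp}}
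We construct a law $\QQ$ for the draw under which $a_\star$ looks nearly optimal with constant probability. We arrange that $\QQ$ is close to the posterior at locations that have been observed often. The family $\mathcal D$ will contain $[0,B]$. If some action of level $0$ has reward at least $\mu_\star-\epsilon$, then \eqref{eq:comp} is trivial for this ray, so assume that none does. Put $y_\star=y(a_\star)>0$ and $c_\star=x^-(y_\star)$.

\paragraph{Step 1: Linearization.}
With $U_s=U_{a_\star,s}$, define
\[
g(x)=\int_0^1P(U_s)\1[P(U_s)\le e^{-x}]\,ds,\qquad v(d)=\int_0^1P(U_s)\1[d\notin U_s]\,ds,\qquad W=\int v\,d\tilde\Lambda .
\]
Then $g$ is nonincreasing, $g\le e^{-x}$, and $g=0$ beyond $c_\star$. Also $v(d)\le g(x^+(d))$ for $d<y_\star$, and $v=0$ on $[y_\star,B]$. The inequality $e^z\ge1+z$ and \eqref{eq:rays} give
\begin{equation}\label{eq:lin}
\mu(a_\star,\tilde P)-\mu_\star\ge\int g\,dx-W .
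\end{equation}
By \eqref{eq:post} and \eqref{eq:rank}, $W=\sum_iv_iZ_i+\int v\,d\zeta$, where $v_i=v(D_i)/b_i\le g(E_i)/\bar R(E_i)$.

\paragraph{Step 2: Deterministic grids and a good event.}
Partition $[0,c_\star)$ into \emph{cells} as follows. The interval where $g\le e^{-2L}$ is one cell. Split the rest into at most $3L$ intervals, called \emph{bands}, on which $g$ varies by a factor of at most $2$. In each band, the part within $\delta/(TL^2)$ of the right end is an \emph{end cell}. Cut the remainder geometrically into at most $L^8$ cells, so that each cell $I$ is at distance at least $L^7|I|$ from the right end of its band.

Choose locations $0=d_0<\dots<d_{j_*}=y_\star$, with $j_*\le L^C$, such that $\alpha((d_j,d_{j+1}))\le1/L$ and $(x^+(d_j),x^-(d_{j+1}))$ lies in a single cell. Let $\mathcal D$ consist of $[0,B]$ and the rays $(d_j,B]$ for $j<j_*$. The \emph{grid values} of $\lambda$ are the numbers $(1+1/L)^j/T\le e^L$, $j\ge0$.

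With probability at least $1-C\delta$, the following all hold.
\begin{enumerate}
\item All events $\mathcal E_t$ hold, and Lemma~\ref{lem:conc}(d) holds for every ray in $\mathcal D$.
\item Lemma~\ref{lem:key} holds with $z=C\ell$ for every interval made of cells, every grid value $\lambda$, both choices of $\sigma$, and all powers of two $\rho_\pm$.
\item No $E_i$ with $i\le T$ lies in an end cell.
\item For every cell $I$, the sum of $\log(1+1/(Lu|I|))$ over points $(x,u)\in\Pi$ with $x\in I$ and $u\le T$ is at most $C\ell$.
\end{enumerate}
For the last item, the exponential of half this sum has mean at most $\exp\int_0^{TL}(\sqrt{1+1/(Lz)}-1)\,dz\le e$. From now on, fix $t$ and a history $\F_t$ arising from this event. The only remaining randomness is the posterior draw.

\paragraph{Step 3: The largest tilt.}
Write $H=H_{[0,c_\star)}$, and let $\lambda_+$ be the least grid value with $H(\lambda)+\lambda\epsilon\ge L^5$. Since $H(\lambda)\le\lambda$ and $H(\lambda)/\lambda^2$ is nonincreasing,
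\begin{equation}\label{eq:lam}
\lambda_+\ge1,\qquad L^5\le H(\lambda_+)+\lambda_+\epsilon\le2L^5 .
\end{equation}
From now on $\psi=\lambda_+g/\bar R$. We claim that, for every cell $I$,
\begin{equation}\label{eq:cell}
\int_I\chi(\psi)\,dN\le C\ell,\qquad\text{and hence }\psi\le e^{C\ell}\text{ at every data point in }I .
\end{equation}
This is clear for end cells and for the cell where $g\le e^{-2L}$. In any other cell, take a data point $E_i$, whose height in $\Pi$ is $u\le\bar R(E_i)$. Between $I$ and the right end of its band, the integrand of $H(\lambda_+)$ is at least $\bar R(E_i)\varphi(\psi(E_i))/4$. By \eqref{eq:lam}, $\varphi(\psi(E_i))\le1/(Lu|I|)$. Since $\chi\le C\log(1+\varphi)$, item 4 gives \eqref{eq:cell}.

\paragraph{Step 4: Zones and blocks.}
On the initial interval $\{x<c_\star:\bar R(x)\ge K\}$, let $\rho(x)$ be the supremum of $\bar R(x')e^{x'}$ over points $x'\ge x$ of that interval. Then $\rho$ is nonincreasing, and Lemma~\ref{lem:conc}(c) gives $(1-\eta)\rho\le\bar Re^x\le\rho$.

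Let $\log\Theta=C_1\ell$, with $C_1$ chosen below. Divide this interval into \emph{zones}
\[
\{\rho>\lambda_+^2/\Theta\},\qquad\{\lambda_+^2\Theta^{-k-1}<\rho\le\lambda_+^2\Theta^{-k}\}\quad(k\ge1).
\]
The set $\{x<c_\star:\bar R(x)<K\}$ is one further zone, called the \emph{last zone}. The union of the cells contained in a zone is a \emph{block}. Cells contained in no zone are \emph{boundary cells}, and each zone meets at most two of them. Blocks and boundary cells partition $[0,c_\star)$ into at most $CL$ intervals.

Apply item 2 of Step 2. On boundary cells and on the block of the last zone, use $\sigma=1$ with $\bar R$ in the role of $\rho$. On the other blocks, use $\sigma=e^{-x}$. For all grid values $\lambda\le\lambda_+$, this gives
\begin{equation}\label{eq:block}
X_I(\lambda)+\gamma H_I(\lambda)\le\begin{cases}\Gamma-1&\text{for a block }I,\\CL&\text{for a boundary cell }I,\end{cases}\qquad\Gamma=(1-c_0)\log\Theta+C\ell .
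\end{equation}
The constants in \eqref{eq:cell} and \eqref{eq:block} do not depend on $C_1$. Fix $C_1$ so large that $(1+1/L)^2\Gamma$ plus twice the bound in \eqref{eq:cell} is at most $(1-c_0/2)\log\Theta$.

\paragraph{Step 5: The tilted law.}
Let $\kappa_I(\lambda)=\sum_{E_i\in I}\chi(\lambda v_i)$, summed over data points. For a block $I$, let $\lambda_I$ be the least grid value $\lambda\le\lambda_+$ with $\kappa_I(\lambda)\ge\Gamma$, or $\lambda_+$ if there is none. Since $\kappa_I(1/T)<\Gamma$, we have $\kappa_I(\lambda_I)\le(1+1/L)^2\Gamma$. For a boundary cell, let $\lambda_I=\lambda_+$. Define $\QQ$ by
\[
\frac{d\QQ}{d\PP}\propto\exp\Bigl(-\sum_I\lambda_I\sum_{E_i\in I}v_iZ_i-\lambda_+\int v\,d\zeta\Bigr).
\]
Disjoint sets of locations remain independent under $\QQ$, so relative entropy is additive over them. We call it \emph{cost}. A data point $E_i\in I$ costs $\chi(\lambda_Iv_i)$. By the choice of $C_1$, the data points of one zone cost at most $(1-c_0/2)\log\Theta$ in total.

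For $A\subseteq[0,y_\star)$, the cost of $\zeta|_A$ and $\lambda_+\E_\QQ\int_Av\,d\zeta$ are nonnegative and sum to $-\log\E e^{-\lambda_+\int_Av\,d\zeta}$. By \eqref{eq:zeta} and \eqref{eq:rank}, each is at most
\begin{equation}\label{eq:priorcost}
\alpha(A)\sup_{d\in A}\bigl[1+\log(1+\psi(x^+(d)))\bigr]\le CL\,\alpha(A).
\end{equation}

For each block or boundary cell $I$, the identity $\frac w{1+w}=\log(1+w)-\chi(w)$ gives
\[
e_I:=\E_\QQ\sum_{E_i\in I}v_iZ_i-\int_Ig\le\frac{X_I(\lambda_I)-\kappa_I(\lambda_I)}{\lambda_I}.
\]
If $I$ is a block with $\kappa_I(\lambda_I)\ge\Gamma$, then by \eqref{eq:block},
\[
e_I\le-\frac{1+\gamma H_I(\lambda_I)}{\lambda_I}\le-\frac{\sqrt{\gamma H_I(\lambda_I)}}{\lambda_I}\le-\frac{\sqrt{\gamma H_I(\lambda_+)}}{\lambda_+}.
\]
Otherwise $\lambda_I=\lambda_+$, and \eqref{eq:block} gives $\lambda_+e_I\le CL-\sqrt{\gamma H_I(\lambda_+)}$. Summing over $I$, and using \eqref{eq:priorcost} and \eqref{eq:lam},
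\[
\lambda_+\Bigl(\E_\QQ W-\int g-\epsilon\Bigr)\le CL^2-\sqrt{\gamma H(\lambda_+)}-\lambda_+\epsilon\le0 .
\]
Under $\QQ$, the variable $W$ is still infinitely divisible. Lemma~\ref{lem:id}(i) and \eqref{eq:lin} yield
\begin{equation}\label{eq:opt}
\QQ\bigl(\mu(a_\star,\tilde P)\ge\mu_\star-\epsilon\bigr)\ge1/20 .
\end{equation}

\paragraph{Step 6: The cost of an initial segment.}
Fix $j<j_*$. Let $n=n_t((d_j,B])$ and $J_j=\log^+(8L\lambda_+^2/(1+n))$. We show that the cost $\kappa_j$ of the locations $[0,d_{j+1})$ satisfies
\begin{equation}\label{eq:prefix}
\kappa_j\le(1-c_0/4)J_j+C\ell .
\end{equation}
By \eqref{eq:cell} and \eqref{eq:priorcost}, the locations $(d_j,d_{j+1})$ cost at most $C\ell$. It remains to treat $[0,d_j]$.

By Lemma~\ref{lem:conc}(d), $\bar R(x)e^x\ge\lambda_+^2e^{-J_j}$ for $x\le x^+(d_j)$. Choose $x_0\le x^+(d_j)$ such that $\beta=\log^+\psi(x_0)$ is within $1$ of its supremum over this range, and put $\rho_0=\bar R(x_0)e^{x_0}\ge1$. Since $\alpha([0,B))\le1$, the prior part costs at most $\beta+3$. Moreover,
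\[
\beta\le\log^+(\lambda_+/\rho_0)\le J_j/2 .
\]

We next show that a large $\beta$ forces many zones to be free of data points. Precisely, no data point $x<c_\star$ outside the last zone has
\begin{equation}\label{eq:gap}
2\rho_0<\rho(x)<\rho_0e^{\beta-C\ell}.
\end{equation}
We may assume $\beta>0$, so that $\rho_0e^\beta=\lambda_+g(x_0)e^{x_0}\le\lambda_+^2$. There are three cases.
\begin{itemize}
\item If $x\ge x_0$, then $\rho(x)\le\rho(x_0)\le2\rho_0$.
\item If $x_0-1\le x<x_0$, then \eqref{eq:cell} gives $\rho(x)\ge\lambda_+g(x)e^x/\psi(x)\ge\rho_0e^{\beta-C\ell}$.
\item If $x<x_0-1$, note that $\psi\ge\lambda_+g(x_0)/\bar R(x_0-1)$ on $[x_0-1,x_0]$. So \eqref{eq:lam} forces $\lambda_+g(x_0)\le CL^5\bar R(x_0-1)$. If $\bar R(x_0-1)<K$, then $\beta\le C\ell$ and the range \eqref{eq:gap} is empty. Otherwise $\rho(x)\ge\bar R(x_0-1)e^{x_0-1}\ge\rho_0e^{\beta-C\ell}$.
\end{itemize}

Now consider data points in $[0,x^+(d_j)]$ outside the first and last zones. Their values of $\log\rho$ lie in $[\log\lambda_+^2-J_j,\log\lambda_+^2]$ and avoid \eqref{eq:gap}. They therefore lie in two intervals of total length at most $J_j-\beta+C\ell$. So at most $(J_j-\beta)/\log\Theta+C$ zones contain a data point of $[0,x^+(d_j)]$. Hence
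\[
\kappa_j\le(1-c_0/2)(J_j-\beta)+\beta+C\ell ,
\]
and $\beta\le J_j/2$ gives \eqref{eq:prefix}.

\paragraph{Step 7: The first level at which the draw is optimistic.}
Let $O_j$ be the event that some action of level at most $d_j$ has $\mu(a,\tilde P)\ge\mu_\star-\epsilon$. By \eqref{eq:rays}, this event depends only on $\tilde\Lambda$ restricted to $[0,d_j)$. We have $O_0=\emptyset$, and $\QQ(O_{j_*})\ge1/20$ by \eqref{eq:opt}. So some event $A_j=O_{j+1}\setminus O_j$ has $\QQ(A_j)\ge L^{-C}$.

Apply Lemma~\ref{lem:id}(ii) to the variables at locations $[0,d_{j+1})$, with $c=c_0/4$. By \eqref{eq:prefix} and $\lambda_+\le2L^5/\epsilon$,
\[
\PP(A_j\mid\F_t)\ge e^{-J_j-C\ell}\ge e^{-C\ell}\min\{1,\epsilon^2(1+n_t((d_j,B]))\}.
\]
On $A_j$, the played action has sampled value at least $\mu_\star-\epsilon$, and no action of level at most $d_j$ does. Hence $y_t>d_j$. This is \eqref{eq:comp} with $U=(d_j,B]$. \qed

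\end{document}
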